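# Zero-Noise Dynamics of Shallow Univariate ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

During the training of a shallow ReLU network with one-dimensional input, some samples attract knots and others repel them. We ask what becomes of a captured knot when its attractor turns into a repulsor. Gradient flow leaves this undetermined, so we add Gaussian noise and let its strength tend to zero. The limit remains random and obeys two universal laws. If the outer weight of the neuron changes sign, the knot leaves to either side with probability *exactly one half*, however unequal the forces on the two sides. If the neuron died on an extreme sample whose residual later changes sign, it revives after a delay given by *Lévy's arcsine law*, and this delay does not grow as the noise vanishes. Under Gaussian initialization, on an explicit open set of datasets, independent fair coins decide a positive fraction of the knots of a wide network. We give an open set of problems where vanishing noise interpolates with probability one half, and another where it interpolates with probability one while gradient descent fails.

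## 1 Introduction

Much of the theory of neural network training replaces the training algorithm by a gradient flow. For smooth losses, a small amount of noise changes this flow only slightly over any bounded time interval. For ReLU networks trained on finitely many samples, the gradient is discontinuous, and this reasoning no longer applies.

Williams et al. [1] described the discontinuities for shallow networks with scalar input. The velocity of a knot jumps at each sample, and a sample may be an *attractor*, on which knots accumulate, or a *repulsor*. Which role it plays depends on the current residuals and on the sign of the neuron's outer weight. Both change during training. This raises a question: **what happens to the knots held by an attractor when it becomes a repulsor?**

Such a knot sits exactly on a ridge of the loss, and it arrives there from an open set of initializations. The flow allows it to leave at any time. We determine what it does under infinitesimal noise. There are two nondegenerate ways for the situation to arise, and each produces an explicit probability law that does not involve the size of the forces.

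### 1.1 Further related work

The accumulation of neurons on activation boundaries is also studied in [2, 3]. Uniqueness results for the ReLU gradient flow [4, 5] assume regular input distributions and exclude finite datasets. For finite datasets, [6, 7] discuss how to define the flow at a kink. General theorems show that limits of small-step or small-noise dynamics solve a differential inclusion [8, 9], but they do not say which solution is selected. Noisy training of wide networks is analyzed in [10]. For univariate networks, [11] studies the low-temperature Gibbs state, which means taking time to infinity first. We take the noise to zero first.

Selection by vanishing noise goes back to Bafico and Baldi [12]. The closest work is Simpson's [13]. He studies planar *two-folds*, where attracting sliding turns into repelling sliding, and finds two outcomes whose probabilities are a function of two normal-form parameters. The idea of a two-outcome limit is his. Our reduced equation (8) belongs to his family, and we claim no priority for that planar case. We prove that the probability is one half when the coefficients are driven by an arbitrary network, and that different neurons decide independently. The proof uses the duality of monotone processes, due to Siegmund [14]. We know of no earlier occurrence of the arcsine law as a selection rule for training dynamics.

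### 1.2 Main contributions

- We identify the two nondegenerate ways in which an attractor can become a repulsor while holding a knot (Lemma 3). The first requires the invariant $\delta$ of [1] to be negative. The second occurs only at the extreme samples.
- In the first case, the zero-noise limit is a *fair coin* (Theorem 4).
- In the second case, it is an *arcsine clock* (Theorem 6). The limit has memory and differs from the small-step limit of gradient descent.
- Under Gaussian initialization, an explicit condition on the data makes a positive fraction of the neurons toss independent coins (Theorem 7). Both laws persist at infinite width (Corollary 8).
- Both effects can decide whether the network interpolates (Section 4).

## 2 Preliminaries

### 2.1 Problem Setup

Let $(x_j,y_j)_{j\le s}$ be samples with $x_1<\dots<x_s$, and write $\tilde x=(x,1)$. A network with $m$ neurons $z_i=(w_i,c_i)\in\mathbb R^2\times\mathbb R$ has output, residuals and loss

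$$f_z(x)=\frac1\alpha\sum_{i=1}^m c_i\langle w_i,\tilde x\rangle_+,\qquad \rho_j=f_z(x_j)-y_j,\qquad L(z)=\tfrac12|\rho|^2 .$$

The *knot* of a neuron is the zero of $x\mapsto\langle w_i,\tilde x\rangle$. We measure time so that the flow is $\dot z=-\alpha\nabla L$. A *trajectory* is an absolutely continuous solution of

$$\dot w_i=-c_i\sum_j\lambda_{ij}\rho_j\tilde x_j,\qquad \dot c_i=-\sum_j\rho_j\langle w_i,\tilde x_j\rangle_+ . \tag{1}$$

The *gate* $\lambda_{ij}(t)\in[0,1]$ equals $1$ if $\langle w_i,\tilde x_j\rangle>0$ and $0$ if $\langle w_i,\tilde x_j\rangle<0$. Every trajectory conserves $\delta_i=c_i^2-|w_i|^2$, as in [1], and satisfies

$$\tfrac{d}{dt}|z|^2=-4\alpha\sum_j\rho_j(\rho_j+y_j)\le\alpha|y|^2. \tag{2}$$

The noisy dynamics are

$$dz^\varepsilon=-\alpha\nabla L(z^\varepsilon)\,dt+\varepsilon\,dB, \tag{3}$$

where $B$ is a standard Brownian motion in $\mathbb R^{3m}$. Here, and in gradient descent, the gates are $\mathbf 1[\langle w_i,\tilde x_j\rangle>0]$. An equation with bounded measurable drift and nondegenerate additive noise has a pathwise unique strong solution [15]. By localization and the computation (2), so does (3).

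**Lemma 1.** *Let $\varepsilon_n\to0$ and $z^{\varepsilon_n}(0)\to z_0$. Almost surely, every subsequence of $z^{\varepsilon_n}$ has a further subsequence that converges uniformly on $[0,T]$ to a trajectory from $z_0$, with the gates converging weakly. The same holds for gradient descent with step sizes tending to zero.*

### 2.2 Attractors and Repulsors

A neuron $(w,c)$ is *in contact* with $x_k$ if $w\ne0$ and $\langle w,\tilde x_k\rangle=0$. It can be in contact with at most one sample. Its set $\mathcal C$ of strictly active samples is then $\{j<k\}$ or $\{j>k\}$. Put $\nu=\tilde x_k/|\tilde x_k|$ and $u=\langle w,\nu\rangle$. Near the contact,

$$\dot u=-c\,g^\pm\quad\text{for }\pm u>0,\qquad \dot c=-\phi, \tag{4}$$

where

$$g^-=\sum_{j\in\mathcal C}\rho_j\langle\tilde x_j,\nu\rangle,\qquad g^+=g^-+\rho_k|\tilde x_k|,\qquad \phi=\sum_j\rho_j\langle w,\tilde x_j\rangle_+ .$$

The sample is an attractor if $cg^-<0<cg^+$, and a repulsor if both inequalities are reversed.

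We call a contact *regular* if $c\rho_k>0$, or if $c\neq0$ and $g^-g^+>0$. A state is regular if no $w_i$ vanishes and all its contacts are regular. Regular states form an open set. The flow is deterministic on this set, which includes ordinary crossings, captures and releases.

**Lemma 2.** *Consider two trajectories leaving the same state, in which no $w_i$ vanishes. If they use the same gate for each nonregular contact for a short time, then they agree for a short time.*

Both lemmas are proved in Appendix A. The next one describes how a captured knot can lose regularity.

**Lemma 3.** *Suppose a neuron is in regular contact with $x_k$ throughout $[t_0,\tau)$, and in nonregular contact at time $\tau$. Then at time $\tau$ either $c=0$, in which case $\delta<0$, or $\rho_k=g^-=0$.*

*Proof.* Since $\dot u=0$, before time $\tau$ we have $c\rho_k>0$ and $cg^-\le0\le cg^+$. At time $\tau$ we must have $c\rho_k=0$. If $c=0$, then $\delta=-|w|^2<0$. Otherwise $\rho_k=0$, so $g^+=g^-$, and the inequalities force both to vanish. ∎

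The second alternative imposes two conditions on the residuals, unless $g^-$ vanishes identically. Apart from accidental orthogonality of samples, that happens only when $\mathcal C=\emptyset$. This leaves two cases that require a single condition.

**Flips.** A *flip* is a contact with $c=0$, $g^-g^+<0$ and $\rho_k\phi>0$. Using the symmetry $(c,y)\mapsto(-c,-y)$, we may assume $\rho_k<0$. Then $A^+=-g^+$, $A^-=g^-$ and $\kappa=-\phi$ are positive nearby, and (4) reads

$$\dot u=\pm cA^\pm\quad\text{for }\pm u>0,\qquad \dot c=\kappa. \tag{5}$$

The sample attracts while $c<0$ and repels once $c>0$. Suppose that $A^\pm,\kappa\in[\gamma,1/\gamma]$ for a time $h$, and that initially

$$-\gamma h/2<c<0,\qquad |u|<\gamma^2c^2/4 . \tag{6}$$

Then $c$ vanishes before time $h/2$. Without capture, $|u|$ would by then have decreased by at least $\gamma^2c(0)^2/2$. So every neuron in the open set (6) is captured and then flips.

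**Deaths.** If $\mathcal C=\emptyset$, then $k\in\{1,s\}$ and the neuron has zero velocity on the side $u<0$. Near the contact,

$$\dot u=\beta\lambda,\qquad \beta=-c\rho_k|\tilde x_k|, \tag{7}$$

where $\lambda$ is the gate. A neuron *dies* when it reaches such a contact from $u>0$ with $\beta<0$. It then rests on the sample. If $\rho_k$ later changes sign, the flow allows it to leave at any time, or never.

## 3 Training Dynamics

### 3.1 Dynamics at a Flip

A neuron placed on a repulsor with constant outward speeds $A^\pm$ leaves to the side $u>0$ with probability $A^+/(A^++A^-)$, by the scale function computation of [12]. A neuron that arrives through a flip behaves differently.

**Theorem 4 (Fair coin).** *Let $z$ be a trajectory that is regular on $[0,\tau)$. Suppose that one neuron is in contact with $x_k$ on an interval ending at $\tau$, that its contact at time $\tau$ is a flip, and that $z(\tau)$ is otherwise regular. Then there are locally unique continuations $z^+$ and $z^-$ with $\pm u>0$ just after $\tau$.*

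*Let $T>\tau$ be such that both are regular on $(\tau,T]$, which holds for $T$ near $\tau$. If $z^\varepsilon(0)\to z(0)$, then $z^\varepsilon$ converges in law in $C([0,T])$ to the random path that equals $z^+$ or $z^-$ with probability $1/2$ each.*

The starting point is allowed to vary with $\varepsilon$, so the Markov property lets us iterate the theorem. If the branches meet finitely many further flips of this kind and are otherwise regular, then a branch with $n$ flips has probability $2^{-n}$.

The proof is in Appendix B. It shows that the decision is made in a time window of order $\varepsilon^{2/3}$, up to logarithms. In this window, $U=\varepsilon^{-4/3}u$ approximately solves

$$dU=r\,F(U)\,dr+dW,\qquad r\in[-R,R], \tag{8}$$

with $F=\pm\kappa A^\pm$ for $\pm U>0$. This equation has no left–right symmetry, but it is invariant under time reversal. Write $P_x$ for its law with $U(-R)=x$.

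**Lemma 5.** *For all $x,x'$ and $R>0$, we have $P_x(U(R)>x')=P_{x'}(U(R)<x)$. In particular, $P_0(U(R)>0)=1/2$.*

*Proof.* First let $F$ be bounded and Lipschitz. The map $\Psi:U(-R)\mapsto U(R)$ is an increasing homeomorphism. The path $r\mapsto U(-r)$ solves (8) driven by $r\mapsto W(-r)$, which has Brownian increments. Hence $\Psi^{-1}$ has the same law as $\Psi$, and

$$P(\Psi(x)>x')=P(\Psi^{-1}(x')<x)=P(\Psi(x')<x).$$

Now approximate our $F$, boundedly and pointwise away from $0$, by Lipschitz functions. Brownian motion spends zero time at $0$, so the Girsanov densities converge in $L^1$ and the identity passes to the limit. Girsanov's theorem also shows that $U(R)$ has no atoms. ∎

Informally, the attracting phase leaves the knot mostly on the side with the weaker force, while the repelling phase favors the side with the stronger force. The two biases cancel exactly.

### 3.2 Dynamics of Dead Neurons

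Gradient descent never moves a dead neuron again. Noise moves it only by $O(\varepsilon)$, but the neuron is also within $O(\varepsilon)$ of the boundary on which it died. The two small scales cancel.

**Theorem 6 (Arcsine clock).** *Let $z$ be a trajectory that is regular on $[0,t_*)$. Let $I$ be a set of neurons, where neuron $i\in I$ dies on $x_k$ at time $t_i\in(0,t_*)$. Assume that along every continuation of $z$ to $[0,T]$:*

1. *$\beta_i(t)>0$ whenever $t>t_*$ and neuron $i\in I$ has not moved since $t_i$;*
2. *apart from the contacts of these resting neurons, the state is regular on $[t_*,T]$.*

*Let $W_i$ be the component of $B$ along $\nu$ in the coordinates $w_i$, and put*

$$\theta_i=\inf\Big\{t>t_*:\ W_i(t)=\max_{[t_i,t]}W_i\Big\}.$$

*Then $z^\varepsilon$, started at $z(0)$, converges in probability in $C([0,T])$ to the unique continuation in which each neuron $i\in I$ rests until $\theta_i$ and then enters $u>0$. The times $\theta_i$ are independent, and*

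$$P(\theta_i>t)=\frac2\pi\arcsin\sqrt{\frac{t_*-t_i}{t-t_i}},\qquad t\ge t_* . \tag{9}$$

*As its step size tends to zero, gradient descent converges instead to the continuation in which these neurons never move.*

The proof is in Appendix C. The delay is almost surely finite and has infinite mean. Its law depends on the time of death, which is not recorded in the current weights, so the limit has memory although (3) is Markovian.

### 3.3 Dynamics of Wide Networks

We now take $\alpha=m$ and initialize the neurons as independent standard Gaussians in $\mathbb R^3$. Suppose that for some $k$, and for $\mathcal C=\{j<k\}$ or $\mathcal C=\{j>k\}$,

$$0<-\frac{\sum_{j\in\mathcal C}y_j\langle\tilde x_j,\tilde x_k\rangle}{y_k|\tilde x_k|^2}<1,\qquad y_k\sum_{j\in\mathcal C}y_j|x_j-x_k|>0 . \tag{10}$$

These are the flip inequalities at $\rho=-y$. They define an open set of datasets, which contains $\{(-2,1),(2,1)\}$. The next result needs no regularity assumption on the trajectory.

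**Theorem 7.** *Assume (10). There are a nonempty open set $\mathcal O\subset\mathbb R^3$ and constants $h,d_0>0$, depending only on the data, for which the following holds with probability tending to one over the initialization as $m\to\infty$.*

*Consider the neurons initialized in $\mathcal O$. As $\varepsilon\to0$, with probability tending to one, their knots at time $h$ all lie at distance at least $d_0$ from $x_k$. The sides on which they lie converge in law to independent fair signs.*

Thus a number of random bits proportional to $m$ survives the removal of the noise, even with the initialization held fixed.

At infinite width, a single Gaussian-initialized neuron follows the noisy version of (1), with $\rho^\varepsilon_j(t)=\mathbb E[c\langle w,\tilde x_j\rangle_+]-y_j$. Consider any such solutions with locally bounded second moments. Appendix D shows that the functions $\rho^\varepsilon$ are equicontinuous.

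**Corollary 8.** *At infinite width:*

1. *Under (10), the conclusion of Theorem 7 holds for a neuron conditioned on any starting point in $\mathcal O$.*
2. *Let $\rho^{\varepsilon_n}\to\rho$ uniformly on $[0,T]$, with $\varepsilon_n\to0$. Suppose that $\rho_1$ has one strict sign on $[0,t_*)$ and the opposite strict sign on $(t_*,T]$. Then an open set of initial neurons dies on $x_1$ before $t_*$. In the limit, a neuron that died at time $t_i$ is still at rest at time $t\in[t_*,T]$ with probability (9).*

Vanishing noise therefore adds two rules to the continuity equation of the mean-field description. Mass splits evenly at flips, and dead mass is released at a rate that depends on its age.

## 4 Examples

We show that both laws can determine the final loss. We take $\alpha=1$ and two samples, with Gram matrix $\Gamma_{jl}=\langle\tilde x_j,\tilde x_l\rangle$. We describe a neuron by $c$ and its preactivations $p_j=\langle w,\tilde x_j\rangle$. In both statements, $\vartheta$ is any fixed number in $(0,y_1^2/2)$.

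**Interpolation decided by a coin.**

**Proposition 9.** *Let $m=1$, $y_1,y_2>0$, $\Gamma_{12}<0$ and $(\Gamma y)_1,(\Gamma y)_2>0$. For a nonempty open set of initializations and all large $T$,*

$$\lim_{\varepsilon\to0}P\big(L(z^\varepsilon(T))<\vartheta\big)=\tfrac12 .$$

*Proof.* A state with $c=p_1=0$ and $p_2>0$ is a flip. By (6), an open set of nearby initializations reaches such a state as in Theorem 4.

On the branch $z^-$ only $x_2$ is active, and $\dot\rho_2=-(c^2\Gamma_{22}+p_2^2)\rho_2$. So $\rho_2$ stays negative, $c$ and $p_2$ increase, and $\dot p_1=-c\Gamma_{12}\rho_2<0$. This branch stays regular, and its loss decreases to $y_1^2/2$.

On the branch $z^+$, the loss drops below $|y|^2/2$ and keeps decreasing while both samples are active, so $c$ stays positive. Suppose $p_1$ is the first preactivation to return to zero. Then $\rho_1=-y_1$ and $\rho_2\ge-y_2$, which gives $\dot p_1\ge c(\Gamma y)_1>0$, a contradiction. The same argument applies to $p_2$. Hence both samples stay active, and

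$$\dot\rho=-(c^2\Gamma+pp^\top)\rho .$$

The drop in the loss keeps $c|p|$ eventually bounded below. Since $|w|^2=c^2-\delta$, the same is true of $c$. So the loss tends to zero, and Theorem 4 applies for every $T>\tau$. ∎

**Interpolation restored by a clock.**

**Proposition 10.** *For $m=2$, there is a nonempty open set of datasets and initializations with the following property. For all large $T$, the loss of gradient descent at time $T$ has a small-step limit of at least $y_1^2/2$, whereas*

$$\limsup_{\varepsilon\to0}P\big(L(z^\varepsilon(T))\ge\vartheta\big)=O(T^{-1/2}).$$

*Proof.* Take $x=(-2,2)$, so that $\Gamma_{11}=\Gamma_{22}=5$ and $\Gamma_{12}=-3$. Take $y=(\omega,2)$ with $\omega>0$ small. Denote the neurons by $(p,c)$ and $(q,d)$, and start from

$$p=(2\omega,1),\qquad q=(\omega^3,-1),\qquad c=d=1 .$$

All the estimates below are unchanged by perturbations of size $\omega^4$.

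On $[0,\omega]$, every trajectory has $\rho_1=O(\omega)$ and $\rho_2=-1+O(\omega)$. Hence $\dot p_1=-3+O(\omega)$ and $\dot q_1=O(\omega)$. The first neuron crosses $x_1$ regularly at a time $t'=2\omega/3+O(\omega^2)$. Until then, $\dot\rho_1=-3+O(\omega)$. Since $\rho_1(0)=\omega+O(\omega^3)$, this residual changes sign exactly once before $t'$, at $t_*=\omega/3+O(\omega^2)$. For $t\le\omega^2$ we have $\dot q_1=-5\omega+O(\omega^2)$ while $q_1>0$. So the second neuron dies at a time $t_2\sim\omega^2/5<t_*$.

After $t'$, the first neuron sees only $x_2$ and the second sees at most $x_1$. Each residual solves a scalar linear equation and stays negative. The inactive preactivations $p_1$ and $q_2$ do not increase. Thus Theorem 6 applies for every $T$.

The residual $\rho_2$ decays exponentially. The residual $\rho_1$ equals $-y_1$ while the second neuron rests, and afterwards it decays at a rate bounded below. So there is a constant $C$ such that the limiting loss is below $\vartheta$ whenever $T\ge C$ and $\theta_2\le T-C$. Formula (9) gives the bound. ∎

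## 5 Concluding Remarks

An attractor that becomes a repulsor releases its knots according to exact probability laws. The sign of $\delta$ acquires a new role, since only neurons with $\delta<0$ can flip. The death of a neuron need not be permanent: arbitrarily weak noise can reverse it in a time that does not depend on the noise level.

We have not proved that a generic trajectory meets only the singularities studied here. In particular, neurons with $\delta>0$ can reach $w=0$, where all the activation boundaries meet, and we do not treat this case. Our noise is additive, and minibatch noise would not move a dead neuron. Finally, in higher input dimension several samples can hold one neuron at the same time, and the release law is then open.

# Appendix

We use Girsanov's theorem, Tanaka's formula and Lévy's modulus of continuity in their standard forms [16].

## A The Noiseless Flow

### A.1 Proof of Lemma 1

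Fix a Brownian path. Stop $z^{\varepsilon_n}$ when it leaves a ball whose radius exceeds the bound on $|z|$ given by (2). The drift is then bounded and $\varepsilon_nB\to0$ uniformly. By Arzelà–Ascoli, a subsequence converges uniformly, and we may assume that its gates converge weak-* in $L^\infty$.

The limiting gates have the required values wherever the limiting preactivations are nonzero. So the limit solves (1) up to the limit of the stopping times. By (2) it does not reach the boundary of the ball, and hence no stopping occurs for large $n$. The same argument applies to the linear interpolation of gradient descent. ∎

### A.2 Proof of Lemma 2

Call the trajectories $z$ and $z'$. Gates that do not belong to a contact are locally constant. At a contact with $c\ne0$ and $g^-g^+>0$, both trajectories cross strictly in the same direction, so their gates agree for a short time. By assumption, the gates also agree at nonregular contacts.

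Each remaining contact has $c\rho_k>0$. Its term in (1) contributes

$$-|\tilde x_k|\,c\rho_k\,(u-u')(\lambda-\lambda')+O(|z-z'|^2)$$

to $\langle z-z',\dot z-\dot z'\rangle$, and $(u-u')(\lambda-\lambda')\ge0$. All other terms are Lipschitz in the state. Grönwall's inequality finishes the proof. ∎

## B Flips

### B.1 A Local Statement

The following proposition lets the rest of the network act through arbitrary adapted coefficients.

**Proposition 11.** *Fix $\gamma,h>0$ and $n\ge1$, and let $\Lambda=\log(1/\varepsilon)$. In a common filtration, let $W=(W_i)_{i\le n}$ be a standard $n$-dimensional Brownian motion, and let each $W_i'$ be a Brownian motion. Suppose that, up to a stopping time that is at least $h$ with probability tending to one,*

$$du_i=c_i\big(A_i^+\mathbf 1[u_i>0]-A_i^-\mathbf 1[u_i\le0]\big)dt+\varepsilon\,dW_i,\qquad dc_i=\kappa_i\,dt+\varepsilon\,dW_i',$$

*where $A_i^\pm,\kappa_i$ are adapted, lie in $[\gamma,1/\gamma]$, and are $\frac13$-Hölder with constant $\Lambda$. Suppose also that each $(u_i,c_i)(0)$ converges in probability to a point satisfying (6).*

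*Then there are signs $\xi_i$, converging in law to independent fair signs, and times $\sigma_i'$ with $c_i(\sigma_i')\to0$ in probability, such that with probability tending to one*

$$\sigma_i'<h/2,\qquad \xi_iu_i>0\ \text{ on }[\sigma_i',h],\qquad \xi_iu_i(h)\ge\gamma^2h^2/10 .$$

*Proof.* We drop the index $i$ when possible. Put $\ell=\Lambda^3$ and $v=\gamma\ell\varepsilon^{2/3}/2$. By Lévy's modulus of continuity, with probability tending to one all the Brownian motions satisfy $|W(t)-W(t')|\le\Lambda|t-t'|^{1/2}+\varepsilon$ on $[0,h]$. On this event,

$$\varepsilon|W(t)-W(t')|-v|t-t'|\le\varepsilon^2\Big(1+\frac{\Lambda^2}{4v}\Big)=o(\varepsilon^{4/3}). \tag{11}$$

The pathwise estimates below hold on this event and on the event in the hypothesis.

*Step 1: capture.* Let $\sigma$ be the first time that $c\geq-\ell\varepsilon^{2/3}$, capped at $h$. The computation following (6), with errors $o(1)$, shows that $\sigma$ stays below $h/2$ by a fixed margin and that $u$ vanishes at some time before $\sigma$. Between its last zero and $\sigma$, the drift of $u$ points toward zero with speed at least $v$. By (11), $|u(\sigma)|=o(\varepsilon^{4/3})$.

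*Step 2: the window.* Put $R=\ell/\kappa(\sigma)$ and $\sigma'=\sigma+2R\varepsilon^{2/3}$. For $|r|\le R$, write

$$t=\sigma+\varepsilon^{2/3}(R+r),\qquad U(r)=\varepsilon^{-4/3}u(t).$$

The noise in $U$ is a standard Brownian motion in $r$, and the one-sided drifts of $U$ are $\pm\varepsilon^{-2/3}c(t)A^\pm(t)$. The Hölder bound gives

$$\varepsilon^{-2/3}c(t)=\kappa(\sigma)r+O(\varepsilon^{2/9}\Lambda^{C}),\qquad A^\pm(t)=A^\pm(\sigma)+O(\varepsilon^{2/9}\Lambda^C)$$

for an absolute constant $C$. For small $\varepsilon$, both one-sided drifts are therefore within $\varepsilon^{1/5}$ of those of (8), with coefficients frozen at time $\sigma$.

Stop the drift error if this bound or the hypothesis fails. Then absorb the stopped errors into the Brownian motions $W_i$, for all $i$ at once. By Girsanov's theorem, the shifted processes $\hat W_i$ are independent Brownian motions under a new measure $Q$. The relative entropy of $Q$ with respect to $P$ is $O(n\ell\varepsilon^{2/5})$. By Pinsker's inequality, the two measures are $o(1)$ apart in total variation.

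Let $\hat U_i$ be the strong solution of the frozen equation (8), driven by $\hat W_i$ and started from $U_i(-R_i)$. By pathwise uniqueness, $\hat U_i=U_i$ with probability tending to one.

*Step 3: fairness.* In the frozen equation, the drift on $[R-1,R]$ points away from zero with speed at least $\gamma^2(R-1)$. Tanaka's formula gives $|\hat U(R)|\ge\gamma^2(R-1)+N$, where $N$ is a standard normal variable. Since $R\ge\gamma\ell\to\infty$, we get $P_x(|\hat U(R)|\le1)=o(1)$, uniformly in $x$ and in the coefficients. For $|x|\le1$, Lemma 5 now yields

$$\Big|P_x(\hat U(R)>0)-\tfrac12\Big|=\big|P_0(\hat U(R)<x)-P_0(\hat U(R)<0)\big|=o(1).$$

Let $\xi_i$ be the sign of $\hat U_i(R_i)$. Set $\xi_i=0$ instead if, at time $\sigma_i$, the hypothesis has failed, or $\sigma_i\ge h/2$, or $|U_i(-R_i)|>1$. This exceptional event is $\mathcal F_{\sigma_i}$-measurable and has probability $o(1)$. We have shown that $\mathbb E_Q[\xi_i\mid\mathcal F_{\sigma_i}]=o(1)$ uniformly.

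*Step 4: independence.* Fix a nonempty set $S$ of indices. Partition according to the index $j\in S$ with the largest $\sigma_j$, breaking ties by index. The event that $j$ is selected is $\mathcal F_{\sigma_j}$-measurable.

On this event, given $\mathcal F_{\sigma_j}$, each $\xi_i$ with $i\in S$ is a function of the future increments of $\hat W_i$ alone. So $\xi_j$ is conditionally independent of the others, and $\mathbb E_Q\prod_{i\in S}\xi_i\to0$. As this holds for every $S$, the signs converge to independent fair signs, under $Q$ and hence under $P$.

*Step 5: escape.* With probability tending to one, $\xi u(\sigma')>\varepsilon^{4/3}$ and $c(\sigma')=(\ell+o(1))\varepsilon^{2/3}$. By (11) for $W'$, we have $c\ge\ell\varepsilon^{2/3}/2$ on $[\sigma',h]$. The drift of $u$ thus points away from zero with speed at least $v$, and (11) prevents a return to zero. Finally, $c(t)\ge\gamma(t-\sigma')-o(1)$ gives $\xi u(h)\ge\gamma^2h^2/8-o(1)$. ∎

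### B.2 Proof of Theorem 4

Freeze the gate of the flipping neuron at $1$ or at $0$ after time $\tau$. The argument of Lemma 1 gives a local solution of the modified system. By (5), it has $u>0$ or $u<0$ respectively, so it is a trajectory. It is locally unique by Lemma 2, and it is regular just after $\tau$. This defines $z^\pm$.

Lemmas 1 and 2 give $z^\varepsilon\to z$ on $[0,\tau]$. Choose a neighborhood of $z(\tau)$ in which (5) holds with coefficients in $[\gamma,1/\gamma]$. Choose $h$ so that all continuations of $z$ stay well inside it on $[\tau-h,\tau+h]$. Then choose $t_0<\tau$ so close to $\tau$ that $u(t_0)=0$ and $-\gamma h/2<c(t_0)<0$.

The coefficients are locally Lipschitz functions of $z^\varepsilon$, whose $\frac13$-Hölder norm is bounded in probability. Proposition 11 therefore applies on $[t_0,t_0+h]$ and produces an asymptotically fair sign $\xi^\varepsilon$.

From any sequence $\varepsilon_n\to0$, extract a subsequence along which its conclusions hold almost surely for large $n$, with $c(\sigma')\to0$. The limiting outer weight is strictly increasing and vanishes at $\tau$, so $\sigma'\to\tau$. Every limit point along which $\xi^{\varepsilon_n}=+$ thus has gate $1$ just after $\tau$, and equals $z^+$ by Lemma 2. Likewise, the sign $-$ gives $z^-$. Hence $\sup_{[0,T]}|z^\varepsilon-z^{\xi^\varepsilon}|\to0$ in probability. ∎

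## C Proof of Theorem 6

Fix $i\in I$ and a sequence $\varepsilon_n\to0$. Write $W=W_i$, $\theta=\theta_i$ and $M=\max_{[t_i,t_*]}W$. Almost surely, both $W(t_i)$ and $W(t_*)$ are smaller than $M$, and $\theta$ is the first time after $t_*$ at which $W=M$. By the strong Markov property, $W$ exceeds $M$ at times arbitrarily soon after $\theta$.

Fix such a path, and choose $t'\in(t_i,t_*)$ with $W<M$ on $[t',\theta)$. By Lemma 1, pass to a subsequence along which $z^{\varepsilon_n}$ converges. The limit is a continuation of $z$, by Lemma 2. Near the contact, the coordinate $u_n$ of neuron $i$ satisfies

$$du_n=\beta_n\mathbf 1[u_n>0]\,dt+\varepsilon_n\,dW,$$

where $\beta_n\to\beta$ uniformly.

*Step 1: reflection.* Regularity gives $\beta<0$ on $[t_i,t_*)$. So for some $v>0$ and all large $n$, we have $\beta_n\le-v$ from slightly before $t_i$ until $t'$. The first zero $r_n$ of $u_n$ in this interval tends to $t_i$. For $t\ge r_n$, put

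$$Y_n(t)=\frac{u_n(t)}{\varepsilon_n}=W(t)-W(r_n)+K_n(t),\qquad K_n(t)=\frac1{\varepsilon_n}\int_{r_n}^t\beta_n\mathbf 1[Y_n>0].$$

On $[r_n,t']$ the function $K_n$ is nonincreasing. If $Y_n(t)>0$ and $r$ is the preceding zero of $Y_n$, then

$$Y_n(t)\le W(t)-W(r)-v(t-r)/\varepsilon_n .$$

By uniform continuity of $W$, this gives $Y_n\le o(1)$ on $[r_n,t']$. Evaluating at a time where $W=M$, we obtain $K_n(t')\le W(t_i)-M+o(1)$.

For the reverse inequality, let $r$ be the last time in $[r_n,t']$ with $Y_n\ge0$. Then

$$K_n(t')=K_n(r)\ge W(r_n)-W(r)\ge W(t_i)-M-o(1).$$

Thus $Y_n(t')\to W(t')-M<0$.

*Step 2: waiting.* After $t'$, the neuron has no drift until the next zero $\theta^{(n)}$ of $Y_n$. Up to that time, $Y_n=W-M+o(1)$ uniformly. If $\theta>T$, the limiting neuron therefore rests until $T$. The event $\theta=T$ has probability zero. If $\theta<T$, our choice of path gives $\theta^{(n)}\to\theta$, and the limiting neuron rests until $\theta$.

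*Step 3: revival.* Let $\theta<T$. By assumption 1, $\beta(\theta)>0$. So for some $v,h>0$ and all large $n$, we have $\beta_n\ge v$ on $[\theta-h,\theta+h]$. Then $K_n$ is nondecreasing on $[\theta^{(n)},\theta+h]$.

Choose $t''>\theta$, as close to $\theta$ as we like, with $W(t'')=M+2a$ for some $a>0$. For large $n$, we have $Y_n(t'')\ge W(t'')-W(\theta^{(n)})\ge a$. Until $Y_n$ next vanishes,

$$Y_n(t)\ge a+W(t)-W(t'')+v(t-t'')/\varepsilon_n .$$

For large $n$, the right side is positive on all of $[t'',\theta+h]$. Hence the limiting gate equals $1$ on $(\theta,\theta+h)$, and the neuron enters $u>0$.

*Step 4: conclusion.* Every limit point has the same gates at its nonregular contacts, taking the gate of a resting neuron to be $0$. By assumption 2 and Lemma 2, the limit point is unique. This proves almost sure convergence along every sequence $\varepsilon_n\to0$, and hence convergence in probability.

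The $\theta_i$ are independent because the $W_i$ are. Up to a null set, $\theta_i>t$ exactly when the maximum of $W_i$ on $[t_i,t]$ is attained before $t_*$. Lévy's arcsine law states that the location of the maximum of Brownian motion on $[0,1]$ has distribution function $\frac2\pi\arcsin\sqrt{\cdot}$ [16]. This gives (9).

For gradient descent, neuron $i$ enters $u\le0$ at a time tending to $t_i$. Its gradient is zero from then on. Lemmas 1 and 2 identify the limit. ∎

## D Wide Networks

### D.1 Proof of Theorem 7

Along any trajectory, $Z=|z|^2/m$ satisfies $\dot Z\le|y|^2$ by (2). With constants depending only on the data,

$$|\rho|\le C(1+Z),\qquad |\dot z_i|\le C|\rho||z_i|,\qquad |\dot\rho|\le C|\rho|Z .$$

By the law of large numbers, $Z(0)\to3$ and $\rho(0)\to-y$ as $m\to\infty$. So for any neighborhood of $-y$, there is a time independent of $m$ during which every trajectory keeps $\rho$ in that neighborhood. This holds with probability tending to one over the initialization.

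Let $w^*$ be the unit vector in contact with $x_k$ whose active set is $\mathcal C$. For $j\in\mathcal C$, the preactivation $\langle w^*,\tilde x_j\rangle$ is a fixed positive multiple of $|x_j-x_k|$. Thus (10) says that $(w^*,0)$ is a flip at $\rho=-y$. Normalize signs as in (5).

We can now choose $\gamma$, $h$ and a ball around $(w^*,0)$, all independent of $m$, such that every neuron starting in the ball obeys (5) on $[0,h]$ with coefficients in $(\gamma,1/\gamma)$. Let $\mathcal O$ be the intersection of this ball with (6).

Fix $m$ and such an initialization. By Lemma 1, the noisy path obeys the same bounds with probability tending to one as $\varepsilon\to0$. Its Hölder norm is bounded in probability. Proposition 11 therefore applies jointly to all the neurons that start in $\mathcal O$.

Finally, the first coordinate of $w$ is bounded and bounded away from zero near $w^*$. So the sign of $u(h)$ determines the side of the knot, and the lower bound on $|u(h)|$ gives $d_0$. ∎

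### D.2 Proof of Corollary 8

Itô's formula and the computation (2) give $\frac d{dt}\mathbb E|z|^2\le|y|^2+3\varepsilon^2$. On bounded time intervals, uniformly in $\varepsilon\le1$, the residuals are therefore bounded and $\mathbb E|z(t)-z(t')|^2\le C|t-t'|$. By Cauchy–Schwarz, $\rho^\varepsilon$ is uniformly $\frac12$-Hölder. Also $\rho^\varepsilon(0)=-y$.

Conditioned on its starting point, the neuron is driven by the deterministic function $\rho^\varepsilon$. The proof of Theorem 7 then gives part 1, provided $h$ is chosen small enough for both statements.

For part 2, take a neuron near the contact with $x_1$ that has $\mathcal C=\emptyset$, with $c\rho_1(0)>0$ and with $u>0$ sufficiently small. These conditions define an open set. By (7), the limiting neuron dies at a deterministic time before $t_*$. While it rests, $c$ is constant, so $\beta$ changes sign at $t_*$. Steps 1–3 of Appendix C use only this sign pattern and the uniform convergence of $\beta_n$, and they give (9). ∎
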